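\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{Exp}
\def\eps{\varepsilon}
\def\cD{\mathcal{D}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}

\title{Filtered Splitting and Squaring for the Exponential of Perturbed
Matrices: Beyond Quadratic Error Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bader, Blanes and Seydao\u{g}lu computed the exponential of $A=D+\eps B$ by
squaring a splitting method. They found a local error $\cO(\eps)$ plus a global
error $\cO(\eps^2)$ which grows with the number of steps. We study how far these
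powers can be raised by applying functions of the commutator with $D$
(filters) to $B$. This needs no dense product if $D$ is diagonal or has small
diagonal blocks. Suppose that the step $h$ is small and that the exact exponential
stays bounded. Then one explicit filter reduces the global error of any
consistent splitting method to $\cO(\eps^3)$ without additional stages. With one
more stage, the local error also drops to $\cO(\eps^2)$. For normal $D$ and any
$\gamma>0$, filters depending on $h$ and $\eps$ give local error $\cO(\eps^2)$
and global error $\cO(\eps^{4-\gamma})$ at any order in $h$, with a number of
stages that depends only on the order and on $\gamma$. The constants are
independent of the dimension, and $A$ need not be diagonalizable. Conversely,
for a bounded number of stages and filters independent of $B$, the worst-case
global exponent is at most $2$ for fixed polynomial filters, $3$ for fixed
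analytic filters and $4$ for arbitrary filters, even with processing.
\end{abstract}

\section{Introduction}
Scaling and squaring computes $e^{tA}$ as the $n$th power of an approximation
$S$ to $e^{hA}$, where $t=nh$ \cite{Higham}. Bader, Blanes and Seydao\u{g}lu
\cite{BBS} considered perturbed matrices $A=D+\eps B\in\C^{N\times N}$, in which
$D$ is sparse and cheap to exponentiate and $B$ is dense, and took for $S$ a
splitting method. Their theorem on error propagation \cite[Section~3.1]{BBS}
concerns methods of order $(p_1,p_2)$ in the sense of McLachlan \cite{McL}. For
diagonalizable $A$, $h=1/n$, and small $h$ and $\eps$, it states that
\begin{equation}\label{eq:old}
 \|e^A-S^n\|\le C_1\,\eps h^{p_1+1}+C_2\,n\,\eps^2h^{p_2+1}.
\end{equation}
The first power of $h$ should read $p_1$, as we show in Section~\ref{sec:prop}.
This does not affect the main conclusion, which is that only the error quadratic
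in $\eps$ accumulates.

The same quadratic term appears in related work. Correctors, or processors,
remove the error linear in $\eps$, and suitable kernels remove finitely many of
the terms $\eps^2h^j$ \cite{WHT,BCR,BCM}. The corrected product formulas of
Bagherimehrab et al.\ \cite{CPF} have error $\cO(\eps^2h^{p+1})$ per step. Chen
et al.\ \cite{Chen} describe the cancellation of errors between steps, in
particular for the second-order formula with one dominant term. Casas and Murua
\cite{CM} give explicit one-step bounds for unitary problems and sum them over
the steps. Bosse et al.\ \cite{THRIFT} reach $\cO(\eps^2h^{p+1})$ per step and
prove that the power $\eps^2$ is optimal in their class of formulas. Their
Magnus and Fer variants reach any power of $\eps$, but the exponents are then
iterated integrals, nonlinear in $B$, which are expanded in a problem-dependent
number of commutators. Kim and Garc\'{\i}a-Pintos \cite{KG} go beyond the
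deterministic scaling by randomization.

Our purpose is to find the best powers of $\eps$ for deterministic schemes with
a bounded number of exponentials whose exponents are multiples of $D$ or linear
in $B$. We replace $B$ in the $i$th stage by $b_i(h\ad_D)B$, where
$\ad_DX=[D,X]$ and the scalar function $b_i$ is called a \emph{filter}. Filters
are a familiar device for oscillatory differential equations \cite{GSS}, and the
modified splittings of \cite{BBS} are the case of polynomial $b_i$.

We use the spectral norm and normalize
\[
 \|D\|\le1,\qquad \|B\|\le1,\qquad 0<\eps\le1,
\]
so that a matrix of large norm corresponds to a large $t$. We say that a scheme
has \emph{local error} $e_L$ and \emph{global error} $e_G$ if there are
$C,h_0>0$ such that
\begin{equation}\label{eq:def}
 \|e^{tA}-S^n\|\le CM^2\bigl(\min\{1,t\}\,e_L+t\,e_G\bigr)\,e^{CMte_G},
 \qquad M=\max_{0\le\tau\le t}\|e^{\tau A}\|,
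\end{equation}
for all $0<h\le h_0$, $n\ge1$ and $t=nh$. Here $C$ and $h_0$ must be independent
of $N,D,B,\eps,h$ and $n$. Table~\ref{tab} collects our results. Its first row
is \eqref{eq:old}, corrected and without the assumption of diagonalizability.
The other rows raise the powers of $\eps$. All of them refer to $S^n$ itself, so
no processor has to be computed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccccc}
\toprule
Filters & $D$ & Stages & $e_L$ & $e_G$ & Theorem & Barrier\\
\midrule
polynomial & any & $m$ & $\eps h^{p_1}$ & $\eps^2h^{p_2}$ & \ref{thm:prop} & $\eps^2$\\
analytic & any & $m$ & $\eps h^{p}$ & $\eps^3h^{p}$ & \ref{thm:one} & $\eps^3$\\
analytic & any & $m+1$ & $\eps^2h^{p}$ & $\eps^3h^{p}$ & \ref{thm:two} & $\eps^3$\\
depending on $h,\eps$ & normal & $m(p,\gamma)$ & $\eps^2h^{p}$
   & $\eps^{4-\gamma}h^{p}$ & \ref{thm:four} & $\eps^4$\\
\bottomrule
\end{tabular}
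\caption{\label{tab}The first three rows start from any $m$-stage splitting
method of order $(p_1,p_2)$, with $p=p_2$. In the last row $p\ge1$ and
$0<\gamma\le1$ are arbitrary. The last column is the worst-case lower bound on
the global error from Theorem~\ref{thm:barrier}.}
\end{table}

Section~\ref{sec:cost} defines the schemes and counts their cost.
Section~\ref{sec:alg} sets up the algebra and the propagation of errors. The new
methods are built in Section~\ref{sec:methods}, and the barriers are proved in
Section~\ref{sec:barrier}. Section~\ref{sec:concl} concludes, and the appendix
proves the lemma behind the barrier $\eps^3$.

\section{Computational cost of filtered splittings}\label{sec:cost}
Put $V=h\eps B$, $\cD=h\ad_D$ and $E=e^{hA}$, with $h\le1$. An $m$-stage
\emph{filtered splitting} is a product, ordered from left to right,
\begin{equation}\label{eq:S}
 S=e^{a_0hD}\prod_{i=1}^m\Bigl(e^{\,b_i(\cD)V}\,e^{a_ihD}\Bigr),
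 \qquad a_0+\dots+a_m=1.
\end{equation}
If $b$ is holomorphic near $0$ and $h$ is small, then $b(\cD)$ is defined for
every $D$ by its power series, since $\|\cD\|\le2h$. If $D$ is normal, with
eigenvalues $d_j$, then $b$ may be any function on the disc $|x|\le2h$. In an
orthonormal eigenbasis of $D$,
\begin{equation}\label{eq:had}
 \bigl(b(\cD)V\bigr)_{jk}=b(hd_j-hd_k)\,V_{jk}.
\end{equation}

We call \eqref{eq:S} an \emph{analytic method} if the $a_i\in\C$ and the $b_i$
are independent of $D,B,h,\eps$ and the $b_i$ are holomorphic near $0$. It is a
\emph{polynomial method} if, in addition, the $b_i$ are polynomials. An analytic
method has \emph{order} $(p_1,p_2)$, where $p_1\ge p_2\ge1$, if for all $D,B$ we
have $S-E=\cO(h^{p_2+1})$ and the coefficient of $\eps$ in $S-E$ is
$\cO(h^{p_1+1})$. Order $p$ means order $(p,p)$. Methods with constant real
filters exist for every order \cite{Yoshida}.

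As in \cite{BBS}, cost is measured in dense products and inversions, and
$\cO(N^2)$ work is neglected. For diagonal $D$, a filter is the entrywise product
\eqref{eq:had}. If $D$ is block diagonal up to a permutation, with blocks of
bounded size, then $\cD$ acts on each block of $V$ separately and a filter again
costs $\cO(N^2)$. This includes the coupled oscillators of \cite{BBS}. In these
cases \eqref{eq:S} has the cost of an ordinary splitting, namely $m$
exponentials of small dense matrices and $m-1$ dense products. The error bounds
below do not require sparsity.

\section{The algebra of filtered perturbations}\label{sec:alg}
A \emph{symbol of degree $j$} is a function $k(x_1,\dots,x_j)$, holomorphic near
$0$, with Taylor coefficients $k_{i_1\dots i_j}$. For small $h$ it acts on
matrices by
\[
 k\{X_1,\dots,X_j\}=\sum k_{i_1\dots i_j}(\cD^{i_1}X_1)\cdots(\cD^{i_j}X_j),
 \qquad k\{V\}=k\{V,\dots,V\},
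\]
and
\begin{equation}\label{eq:multi}
 \|k\{X_1,\dots,X_j\}\|\le C\|X_1\|\cdots\|X_j\|.
\end{equation}
The matrix product corresponds to the tensor product $\otimes$ of symbols.
Brackets of symbols and the exponential $\Exp$ refer to $\otimes$, while
juxtaposition is the pointwise product. We write $s=x_1+\dots+x_j$ and
$k^\sharp=e^sk$, so that $k^\sharp\{V\}=e^{hD}k\{V\}e^{-hD}$.

The monomial $x_1^{i_1}\cdots x_j^{i_j}$ has \emph{weight} $j+i_1+\dots+i_j$. A
series $F$ of symbols of increasing degree is \emph{convergent} if, for some
$\rho>0$, the sum of $|\text{coefficient}|\,\rho^{\text{weight}}$ over all its
monomials is finite. This sum is submultiplicative, so products and exponentials
of convergent series are convergent. Estimating term by term, for $2h\le\rho$,
\begin{equation}\label{eq:weight}
 \|F\{V\}\|\le C\eps^jh^w
 \quad\text{if all monomials of $F$ have degree $\ge j$ and weight $\ge w$.}
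\end{equation}
The constants in \eqref{eq:multi} and \eqref{eq:weight} depend only on the
symbols.

The Dyson series gives $E=U\{V\}e^{hD}$, where $U=1+u_1+u_2+\cdots$ is
convergent and
\[
 u_j=\int_{0<\tau_1<\dots<\tau_j<1}e^{\tau_1x_1+\dots+\tau_jx_j}\,d\tau .
\]
In particular $u_1(x)=(e^x-1)/x$, and integration over $\tau_1$ gives
\begin{equation}\label{eq:u}
 u_2=\frac{u_1(x_1+x_2)-u_1(x_2)}{x_1},\qquad
 u_3=\frac{u_2(x_1+x_2,x_3)-u_2(x_2,x_3)}{x_1}.
\end{equation}
For an analytic method put $g_i(x)=e^{(a_0+\dots+a_{i-1})x}b_i(x)$. Moving the
exponentials of $D$ to the right yields $S=\tilde U\{V\}e^{hD}$, with
\begin{equation}\label{eq:Ut}
 \tilde U=\Exp(g_1)\otimes\dots\otimes\Exp(g_m)=1+v_1+v_2+\cdots .
\end{equation}
Conversely, every such product defines an analytic method. We have
\begin{equation}\label{eq:v}
 v_1=\sum_ig_i,\qquad v_2=\tfrac12v_1\otimes v_1+\tfrac12\sum_{i<j}[g_i,g_j].
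\end{equation}
Each $v_j$ is \emph{separable}, that is, a finite sum of products
$f_1(x_1)\cdots f_j(x_j)$ of holomorphic functions.

The method has order $(p_1,p_2)$ if and only if $\tilde U-U$ has weight
$\ge p_2+1$ and $v_1-u_1$ has weight $\ge p_1+1$. Sufficiency follows from
\eqref{eq:weight}. For necessity, take $D=\diag(d_0,\dots,d_j)$ and let $B$ be
the upper shift. The upper right entry of $(S-E)e^{-hD}$ is then
$(h\eps)^j(v_j-u_j)(hd_0-hd_1,\dots,hd_{j-1}-hd_j)$.

\subsection{Propagation of the error}\label{sec:prop}
We follow \cite{BBS} in using a processor as a tool of analysis. The next lemma
replaces their diagonalization argument.

\begin{lemma}\label{lem:prop}
Let $S,Y$ be matrices with $\|Y\|\le\frac12$, and put $R=S(I+Y)-(I+Y)E$. Then
\[
 \|e^{tA}-S^n\|\le8M^2\min\{1,t\}\|Y\|+6M^2n\|R\|\,e^{2Mn\|R\|}.
\]
\end{lemma}

\begin{proof}
Let $P=I+Y$, so that $\|P\|\le\frac32$ and $\|P^{-1}\|\le2$. With $G=P^{-1}R$ we
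have $S=P(E+G)P^{-1}$, and hence
\[
 S^n-E^n=P\bigl((E+G)^n-E^n\bigr)P^{-1}+[Y,e^{tA}]P^{-1}.
\]
A term of $(E+G)^n$ with $j$ factors $G$ has norm at most $M^{j+1}\|G\|^j$.
Therefore
\[
 \|(E+G)^n-E^n\|\le M\bigl((1+M\|G\|)^n-1\bigr)\le2M^2n\|R\|e^{2Mn\|R\|}.
\]
The commutator $[Y,e^{tA}]=\int_0^te^{(t-\tau)A}[Y,A]e^{\tau A}d\tau$ is bounded
both by $2M\|Y\|$ and by $4tM^2\|Y\|$. Since $M\ge1$, the claim follows.
\end{proof}

Thus \eqref{eq:def} holds once we find $Y$ with $\|Y\|\le Ce_L$ and
$\|R\|\le Che_G$. In all our applications $e_L=\cO(h)$, so $\|Y\|\le\frac12$ for
small $h_0$. The possibility of removing the quadratic part of $R$ depends on a
single scalar function,
\begin{equation}\label{eq:sigma}
\begin{split}
 \sigma(x)&=v_2(x,-x)+\frac{v_1(x)v_1(-x)}{e^x-1}\\
 &=\frac12\coth\Bigl(\frac x2\Bigr)v_1(x)v_1(-x)
  +\frac12\sum_{i<j}\bigl(g_i(x)g_j(-x)-g_j(x)g_i(-x)\bigr).
\end{split}
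\end{equation}
The second form follows from \eqref{eq:v} and shows that $\sigma$ is odd.

\begin{theorem}\label{thm:prop}
Let $S$ be an analytic method of order $(p_1,p_2)$.
\begin{enumerate}
\item[(a)] It has local error $\eps h^{p_1}$ and global error $\eps^2h^{p_2}$.
Moreover, $\sigma(x)=1/x+\cO(x^{p_2-1})$.
\item[(b)] If $\sigma(x)=1/x$ identically, it has local error
$\eps h^{p_1}+\eps^2h^{p_2}$ and global error $\eps^3h^{p_2}$. The term
$\eps h^{p_1}$ is absent if $v_1=u_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Y=y\{V\}$, where $y$ is a finite sum of symbols. Then $R=\cR\{V\}e^{hD}$
with
\begin{equation}\label{eq:res}
\begin{split}
 \cR&=\tilde U\otimes(1+y^\sharp)-(1+y)\otimes U\\
 &=(\tilde U-U)\otimes(1+y^\sharp)+(y^\sharp-y)
   +(U-1)\otimes y^\sharp-y\otimes(U-1).
\end{split}
\end{equation}
If $y$ has weight $\ge p_2$, each of the four terms has weight $\ge p_2+1$.

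The symbol $y_1=(v_1-u_1)/(1-e^x)$ is holomorphic and has weight $\ge p_1$. For
$y=y_1$, the part of $\cR$ of degree one vanishes. The bounds in (a) follow from
\eqref{eq:weight} and Lemma~\ref{lem:prop}. The part of degree two is
\[
 \nu=v_2-u_2+v_1\otimes y_1^\sharp-y_1\otimes u_1,
\]
and it has weight $\ge p_2+1$. Since $y_1^\sharp(-x)=(v_1-u_1)(-x)/(e^x-1)$,
\[
 \nu(x,-x)=(v_2-u_2)(x,-x)+\frac{v_1(x)v_1(-x)-u_1(x)u_1(-x)}{e^x-1}
 =\sigma(x)-\frac1x .
\]
In the last step we used $u_2(x,-x)=(1-u_1(-x))/x$. This completes (a).

If $\sigma=1/x$, then $\nu$ vanishes on $s=0$. Hence $y_2=\nu/(1-e^s)$ is
holomorphic and has weight $\ge p_2$. For $y=y_1+y_2$, the parts of $\cR$ of
degrees one and two both vanish, which gives (b). If $v_1=u_1$, then $y_1=0$.
\end{proof}

\paragraph{Example.}
Let $D=\diag(i,0)$, $B=e_1e_2^T$ and $nh=1$. The Strang method
$S=e^{hD/2}e^Ve^{hD/2}$ has order $(2,2)$, and summing a geometric series gives
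\[
 \|e^A-S^n\|=\eps\,|e^i-1|\Bigl(\frac{h/2}{\sin(h/2)}-1\Bigr)
 \sim\frac{|e^i-1|}{24}\,\eps h^2 .
\]
For $\eps=h$ this is of size $h^3$, whereas \eqref{eq:old} would give
$\cO(h^4)$. So $h^{p_1}$ cannot be replaced by $h^{p_1+1}$ in
Theorem~\ref{thm:prop}(a).

\section{Filtered methods for scaling and squaring}\label{sec:methods}

\subsection{One filter}
Applying the same filter $f$ in all stages multiplies $\sigma(x)$ by
$f(x)f(-x)$. The equation $\sigma=1/x$ can therefore be solved in closed form.

\begin{theorem}\label{thm:one}
Let $S$ be an analytic method of order $p$, and let
$f(x)=(x\sigma(x))^{-1/2}$ with $f(0)=1$. If $B$ is replaced by $f(\cD)B$
throughout $S$, the resulting approximation to $e^{hA}$ has local error
$\eps h^p$ and global error $\eps^3h^p$.
\end{theorem}

\begin{proof}
The function $x\sigma(x)=1+\cO(x^p)$ is even and holomorphic near $0$, and so is
$f=1+\cO(x^p)$. The replacement multiplies $v_j$ by $f(x_1)\cdots f(x_j)$. This
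changes $v_j$ only in weights $\ge p+j$, so the order is still $p$. The new
function \eqref{eq:sigma} is $f^2\sigma=1/x$, and Theorem~\ref{thm:prop}(b)
applies.
\end{proof}

Factors that were equal before the replacement remain equal. The theorem
therefore applies to the modified squarings of \cite{BBS} without changing their
number of dense exponentials and products.

\paragraph{Example.}
For the Strang method, $\sigma=\frac12\coth(x/2)$, and we obtain
\begin{equation}\label{eq:strang}
 S=e^{hD/2}\,e^{f(\cD)V}\,e^{hD/2},\qquad
 f(x)=\sqrt{\frac{\tanh(x/2)}{x/2}}=1-\frac{x^2}{24}+\frac{19x^4}{5760}-\cdots.
\end{equation}
The term $-x^2/24$ is the commutator in the processed Strang kernel of
\cite[Appendix]{BBS}. Replacing the central exponential by the second-order
Pad\'e approximant adds $\cO(\eps^3h^3)$ to $R$ in Lemma~\ref{lem:prop}. A
single dense linear solve thus suffices for the global error $\eps^3h^2$.

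\subsection{One more stage}
With two different filters we can impose $v_1=u_1$ and $\sigma=1/x$ together.

\begin{theorem}\label{thm:two}
From every $m$-stage analytic method of order $p$ one obtains an $(m+1)$-stage
analytic method of order $p$ with $v_1=u_1$ and $\sigma=1/x$. It has local error
$\eps^2h^p$ and global error $\eps^3h^p$.
\end{theorem}

\begin{proof}
Since $v_1(0)=1$, there is a $j$ with $g_j(0)\ne0$. In \eqref{eq:Ut}, replace
$g_j$ by $g=g_j+u_1-v_1$. The change has weight $\ge p+1$, so the order is kept
and $g(0)\neq0$. The new method has $v_1=u_1$. Let $\Delta=1/x-\sigma$ for this
method. Then $\Delta$ is odd and $\Delta=\cO(x^{p-1})$, so
$w(x)=\Delta(x)/g(-x)$ has weight $\ge p$. Now replace the factor $\Exp(g)$ by
\[
 \Exp(g/2+w)\otimes\Exp(g/2-w)
 =\Exp(g)+\tfrac12[w,g]+(\text{terms of degree}\ge3).
\]
Every term of the change contains $w$ and at least one further factor, so it has
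weight $\ge p+1$. The order and $v_1$ are unchanged, while $\sigma$ increases by
\[
 \tfrac12\bigl(w(x)g(-x)-g(x)w(-x)\bigr)
 =\tfrac12\bigl(\Delta(x)-\Delta(-x)\bigr)=\Delta(x).
\]
Hence $\sigma=1/x$, and Theorem~\ref{thm:prop}(b) applies.
\end{proof}

\paragraph{Example.}
Starting from the Strang method, we find $g=u_1$, $\Delta=(x-\sinh x)/x^2$ and
\begin{equation}\label{eq:twostage}
 S=e^{hD/2}\,e^{f_+(\cD)V}e^{f_-(\cD)V}\,e^{hD/2},\qquad
 f_\pm(x)=\frac{\sinh(x/2)}{x}\pm\frac{x-\sinh x}{2x\sinh(x/2)}.
\end{equation}
Here $v_2-u_2$ is antisymmetric and vanishes on $s=0$, so it is divisible by
$x_1^2-x_2^2$. Also $v_3(0)=u_3(0)=1/6$. The order is therefore at least three,
and hence at least four, because $f_-(x)=f_+(-x)$ makes the method symmetric.
So \eqref{eq:twostage} has local error $\eps^2h^4$ and global error
$\eps^3h^4$. The leading terms $\frac12\mp\frac x6$ of $f_\pm$ are those of the
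fourth-order commutator-free method of \cite{BM}.

\subsection{Filters that depend on the small parameter}
At degree three, the obstruction on $s=0$ is a function of two variables, and
Section~\ref{sec:barrier} shows that no analytic method removes it. It is,
however, separable away from the lines $x_j=0$, and near these lines it is close
to a separable Taylor polynomial. We join these representations by cutoffs. The
cutoffs are estimated by a standard Fourier argument, as in \cite{BDM}.

\begin{lemma}\label{lem:mult}
Let $\psi$ be a continuous function on $\C=\R^2$ in the Sobolev space $H^2$.
There is a constant $C_\psi$ such that $\|\psi(\cD/\delta)X\|\le C_\psi\|X\|$
for all normal $D$, all $X$ and all $h,\delta>0$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
$\psi(x)=\int\hat\psi(\xi)e^{i\operatorname{Re}(\bar\xi x)}d\xi$ with
$\hat\psi\in L^1(\R^2)$. By \eqref{eq:had}, the filter
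$e^{i\operatorname{Re}(\bar\xi x)/\delta}$ is conjugation by a unitary matrix.
Take $C_\psi=\|\hat\psi\|_{L^1}$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $p\ge1$ be an integer and $0<\gamma\le1$. There are $m,C,h_0$, depending
only on $p$ and $\gamma$, with the following property. For every $0<h\le h_0$
and $0<\eps\le1$ there is an $m$-stage scheme \eqref{eq:S}, with coefficients
and filters independent of $D$ and $B$, such that
\[
 \|e^{tA}-S^n\|\le CM^2h^p\bigl(\min\{1,t\}\,\eps^2+t\,\eps^{4-\gamma}\bigr)
 \exp\bigl(CMt\,\eps^{4-\gamma}h^p\bigr)
\]
for all $n\ge1$, all normal $D$ and all $B$ with $\|D\|,\|B\|\le1$.
\end{theorem}

\begin{proof}
Put
\[
 \delta=\eps^{\gamma/(p+9)},\qquad q=\lceil(p+9)/\gamma\rceil,\qquad
 \mu=\eps\delta^{-2},
\]
so that $\delta^q\le\eps\le\mu\le1$. All constants below depend only on $p$ and
$\gamma$. If $h\le\delta$, then $h^q\le\eps$, and a fixed method of order $p+q$
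from Theorem~\ref{thm:two} satisfies the bound. From now on let $h>\delta$.

\emph{Step 1: the cubic residual is a Lie element.}
Fix a method $S_1$ of order $p$ from Theorem~\ref{thm:two}. For this method
$y_1=0$ and $y_2=(v_2-u_2)/(1-e^s)$. With $y=y_2$, the residual \eqref{eq:res}
starts in degree three, with
\begin{equation}\label{eq:kappa}
 \kappa=v_3-u_3+u_1\otimes y_2^\sharp-y_2\otimes u_1 .
\end{equation}
Regard symbols as formal series in the free associative algebra whose letters
are the degree-one monomials $x^0,x^1,\dots$. We use three classical facts
\cite{Reut}. Exponentials of Lie series form a group
(Baker--Campbell--Hausdorff). The series of iterated integrals $U$ belongs to
this group (Chen, Magnus). Finally, the linear map
$\Pi:f_1\otimes f_2\otimes f_3\mapsto\frac13[f_1,[f_2,f_3]]$ fixes every Lie
element of degree three (Dynkin--Specht--Wever). On functions, this map is
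\[
 \Pi k=\tfrac13\bigl(k(x_1,x_2,x_3)-k(x_1,x_3,x_2)-k(x_3,x_1,x_2)
 +k(x_3,x_2,x_1)\bigr).
\]
Both $u_2$ and $v_2$ have symmetric part $\frac12u_1\otimes u_1$. So $y_2$ and
$y_2^\sharp$ are antisymmetric, which means that they are Lie series. Since
\[
 \tilde U\otimes\Exp(y_2^\sharp)\otimes U^{-1}\otimes\Exp(-y_2)
 =1+\kappa+(\text{terms of degree}\ge4),
\]
taking logarithms shows that $\kappa$ is a Lie series. Hence $\Pi\kappa=\kappa$.

\emph{Step 2: four separable representations.}
On the plane $x_1+x_2+x_3=0$, formulas \eqref{eq:u} give
\begin{gather*}
 u_2(x_1,x_2)=\frac{u_1(-x_3)-u_1(x_2)}{x_1},\qquad
 u_2(x_2,x_3)=\frac{u_1(-x_1)-u_1(x_3)}{x_2},\\
 u_3=\frac{u_2(-x_3,x_3)-u_2(x_2,x_3)}{x_1},\\
 y_2(x_1,x_2)=\frac{(v_2-u_2)(x_1,x_2)}{1-e^{-x_3}},\qquad
 y_2^\sharp(x_2,x_3)=\frac{(v_2-u_2)(x_2,x_3)}{e^{x_1}-1}.
\end{gather*}
Insert these in \eqref{eq:kappa}. As $v_2$ and $v_3$ are separable,
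$(x_1x_2x_3)^2\kappa$ agrees on the plane with a separable holomorphic symbol
$\theta_4$. Therefore
\begin{equation}\label{eq:far}
 (x_1x_2x_3)^2\kappa=\theta_4+(1-e^s)z_4
\end{equation}
with $z_4$ holomorphic. For $j=1,2,3$, use the coordinates $(x_j,x_{j+1},s)$,
with indices modulo $3$, and expand $\kappa|_{s=0}$ in powers of $x_j$. This
gives
\begin{equation}\label{eq:near}
 \kappa=\theta_j+(1-e^s)z_j+x_j^qr_j,\qquad
 \theta_j=\sum_{i<q}x_j^i\,\kappa_{ji}(x_{j+1}),
\end{equation}
with holomorphic $\kappa_{ji},z_j,r_j$. These finitely many symbols depend only
on $p$ and $q$.

\emph{Step 3: joining the representations.}
Fix a real radial function $\chi\in C_c^\infty(\C)$ equal to $1$ near $0$. The
functions $\chi$, $x^q\chi$ and $(1-\chi)/x^2$ belong to $H^2(\R^2)$. By
Lemma~\ref{lem:mult}, the filters
\begin{equation}\label{eq:cut}
 \chi(x/\delta),\quad 1-\chi(x/\delta),\quad x^q\chi(x/\delta),\quad
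 \frac{1-\chi(x/\delta)}{x^2}
\end{equation}
have norms at most $C$, $C$, $C\delta^q$ and $C\delta^{-2}$, respectively.
Write $\chi_j=\chi(x_j/\delta)$ and set
\[
 \omega_1=\chi_1,\quad \omega_2=(1-\chi_1)\chi_2,\quad
 \omega_3=(1-\chi_1)(1-\chi_2)\chi_3,\quad
 \omega_4=\prod_{j=1}^3\frac{1-\chi_j}{x_j^2}.
\]
Then $\omega_1+\omega_2+\omega_3+(x_1x_2x_3)^2\omega_4=1$. Multiply
\eqref{eq:near} by $\omega_j$ and \eqref{eq:far} by $\omega_4$, add, and apply
$\Pi$. Since $s$ is symmetric in its variables, we obtain
\begin{equation}\label{eq:glue}
 \kappa=\theta+(1-e^s)y_3+r,
\end{equation}
where
\[
 \theta=\Pi\sum_{j=1}^4\omega_j\theta_j,\qquad
 y_3=\Pi\sum_{j=1}^4\omega_jz_j,\qquad
 r=\Pi\sum_{j=1}^3\omega_jx_j^qr_j .
\]
These functions are not holomorphic. In an eigenbasis of $D$, however, any
function $k$ on $\{|x_j|\le2h\}$ can be evaluated by
\[
 k\{V\}_{j_0j_3}=\sum_{j_1,j_2}
 k(hd_{j_0}-hd_{j_1},hd_{j_1}-hd_{j_2},hd_{j_2}-hd_{j_3})\,
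 V_{j_0j_1}V_{j_1j_2}V_{j_2j_3}.
\]
This extends the earlier definition, and multiplication by $e^s$ is still
conjugation by $e^{hD}$.

Each term of $y_3\{V\}$ and $r\{V\}$ has the form
$k\{\psi_1(\cD)V,\psi_2(\cD)V,\psi_3(\cD)V\}$, where $k$ is a fixed holomorphic
symbol and each $\psi_i$ is $1$ or one of the filters \eqref{eq:cut}. In each
term of $r$, the third of these filters occurs once and the fourth does not
occur. By \eqref{eq:multi},
\[
 \|y_3\{V\}\|\le C\mu^3,\qquad \|r\{V\}\|\le C\delta^q\eps^3\le C\eps^4 .
\]
The function $\sum_j\omega_j\theta_j$ is a sum of a fixed number $L$ of products
of functions of one variable. Hence
\[
 \theta\{V\}=\sum_{l=1}^L[X_{l1},[X_{l2},X_{l3}]],\qquad
 X_{li}=\psi_{li}(\cD)V,\qquad \|X_{li}\|\le C\mu,
\]
with filters $\psi_{li}$ that do not depend on $D$ or $B$.

\emph{Step 4: the scheme.}
Let $(P,Q)=PQP^{-1}Q^{-1}$ denote the group commutator, and put
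\[
 T=\prod_{l=1}^L\bigl(e^{-X_{l1}},(e^{X_{l2}},e^{X_{l3}})\bigr)
 =I-\theta\{V\}+\cO(\mu^4).
\]
Then $S=TS_1$ has the form \eqref{eq:S}, with $10L$ more stages than $S_1$. Let
$Y_j=y_j\{V\}$ and $Y=Y_2+Y_3$. The residual in Lemma~\ref{lem:prop} is
\[
 R=\bigl(S_1(I+Y_2)-(I+Y_2)E\bigr)+(T-I)S_1(I+Y)+(S_1Y_3-Y_3E).
\]
Both $S_1$ and $E$ equal $e^{hD}+\cO(\eps)$, and $Y=\cO(\mu^2)$. So
\eqref{eq:glue} gives
\[
 Re^{-hD}=\bigl(\kappa-\theta+(e^s-1)y_3\bigr)\{V\}+\cO(\mu^4)
 =r\{V\}+\cO(\mu^4)=\cO(\mu^4).
\]
Finally, $h>\delta$ implies
\[
 \mu^4\le\eps^4\delta^{-p-9}h^{p+1}=\eps^{4-\gamma}h^{p+1},\qquad
 \mu^3\le\eps^3\delta^{-p-6}h^p\le\eps^2h^p .
\]
Together with $\|Y_2\|\le C\eps^2h^p$, this yields $\|Y\|\le C\eps^2h^p$ and
$\|R\|\le C\eps^{4-\gamma}h^{p+1}$. Lemma~\ref{lem:prop} completes the proof.
\end{proof}

At a fixed step size and for bounded $M$, the error is now small for
$t\ll\eps^{-4+\gamma}$, compared with $t\ll\eps^{-2}$ in
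Theorem~\ref{thm:prop}(a).

If the starting methods have real coefficients, all filters constructed in this
section satisfy $b(\bar x)=\overline{b(x)}$. For skew-Hermitian $D$ and $B$, the
schemes are then unitary by \eqref{eq:had}. In that case $M=1$ and the error
never exceeds $2$, so the exponential factor in \eqref{eq:def} can be dropped.

\section{Error barriers}\label{sec:barrier}
A processor cannot change the trace of $S$, so we compare traces. Throughout
this section $0<h\le1$, and $D$ is diagonal and skew-Hermitian with distinct
entries and $\|D\|\le1$. For $k\geq2$, a \emph{$k$-cycle} is a matrix
\[
 B=\zeta e_{j_1}e_{j_2}^T+e_{j_2}e_{j_3}^T+\dots+e_{j_k}e_{j_1}^T,
 \qquad|\zeta|=1,
\]
with distinct indices $j_1,\dots,j_k$. It has norm one. For given coefficients
and filters, $\tr S$ and $\tr E$ are entire functions of $\zeta\eps^k$, because
every closed walk goes around the cycle a whole number of times. Both have the
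constant term $\tr e^{hD}$. Writing $\exp[\cdots]$ for a divided difference of
the exponential, we have
\begin{equation}\label{eq:trace}
 \partial_\zeta\tr E\big|_{\zeta=0}=h\eps\,E_{j_2j_1}\big|_{\zeta=0}
 =(h\eps)^k\exp[hd_{j_1},\dots,hd_{j_k}].
\end{equation}
The second equality is the formula for the corner entry of a function of a
bidiagonal matrix \cite{Higham}.

\begin{lemma}\label{lem:drift}
Fix $D$, $h$, $k$ and $c_1>0$. There are $c,\eps_0>0$ such that, for
$0<\eps\le\eps_0$, every $k$-cycle $B$ and every matrix $S$ with
$|\tr S-\tr E|\ge c_1\eps^k$,
\begin{equation}\label{eq:lower}
 \max_{0\le\tau\le\eps^{-k}}\|e^{\tau A}\|\le\frac1c,\qquad
 \max_{1\le l\le n}\|e^{lhA}-PS^lP^{-1}\|\ge c\,n\,\eps^k
\end{equation}
for all invertible $P$ and all $1\le n\le\eps^{-k}$.
\end{lemma}

\begin{proof}
On the indices of the cycle, the characteristic polynomial of $A$ is
$\prod_i(\lambda-d_{j_i})-\zeta\eps^k$. So $A$ has simple eigenvalues
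$d_j+\cO(\eps^k)$ and an eigenvector matrix $I+\cO(\eps)$. This proves the first
inequality. It also shows that the eigenvalues $\mu_j$ of $E$ are uniformly
separated and satisfy $|\mu_j^l|\ge1/C$ for $l\le\eps^{-k}$.

Let $K=PSP^{-1}$ and let $\rho$ be the second maximum in \eqref{eq:lower}. Since
$n\eps^k\le1$, we may assume that $\rho$ is below any fixed positive constant.
Pass to the eigenbasis of $A$. As $\|K-E\|\le C\rho$, the matrix $K$ has one
eigenvalue $\tilde\mu_j$ near each $\mu_j$, with a unit eigenvector whose $j$th
coordinate has modulus at least $\frac12$. Applying $K^l-E^l$ to this vector
gives $|\tilde\mu_j^l-\mu_j^l|\le C\rho$. Thus $z=\tilde\mu_j/\mu_j$ satisfies
$|z^l-1|\le C\rho\le\frac12$ for $l\le n$, and
\[
 C\rho\ge|z^n-1|=|z-1|\,\Bigl|\sum_{l=0}^{n-1}z^l\Bigr|\ge\frac n2\,|z-1|.
\]
Summing over $j$ gives $c_1\eps^k\le|\tr K-\tr E|\le C\rho/n$.
\end{proof}

\begin{theorem}\label{thm:barrier}
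In each of the following cases there are $c,\eps_0>0$ such that, for every
$0<\eps\le\eps_0$, some $B$ of norm one satisfies \eqref{eq:lower} for all
invertible $P$ and all $1\le n\le\eps^{-k}$.
\begin{enumerate}
\item[(a)] $k=2$: $S$ is any polynomial method, $D=\diag(i,0)$, and $h$ is any
sufficiently small fixed step.
\item[(b)] $k=3$: $S$ is any analytic method, $D$ is a suitable $3\times3$
matrix, and $h$ is any sufficiently small fixed step.
\item[(c)] $k=4$: $m\ge1$ and $0<h\le1$ are arbitrary, $D$ is a suitable matrix
depending only on $m$ and $h$, and $S$ is any $m$-stage scheme \eqref{eq:S}. Its
coefficients and filters may depend in any way on $D,h,\eps$, but not on $B$.
\end{enumerate}
In case (c), there is also a $B$ of norm one with $\|S-e^{hA}\|\ge c\eps^2$.
\end{theorem}

\begin{proof}
In each case we verify the hypothesis of Lemma~\ref{lem:drift}.

(a) Put $x=ih$. By \eqref{eq:trace}, the coefficient of $\zeta(h\eps)^2$ in
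$\tr S-\tr E$ is
\[
 e^xv_2(x,-x)+v_2(-x,x)-\frac{e^x-1}{x}.
\]
The first two terms are finite linear combinations of functions
$x^je^{\lambda x}$ with $j\ge0$. These functions are linearly independent, so
$e^x-1$ is not $x$ times such a combination. The coefficient is therefore a
nonzero entire function of $x$, and it does not vanish for small $h>0$.

(b) Let $hD=\diag(a,b,0)$ and take the cycle $(1,2,3)$. The coefficient of
$\zeta(h\eps)^3$ in $\tr S-\tr E$ is
\[
 e^av_3(a-b,b,-a)+e^bv_3(b,-a,a-b)+v_3(-a,a-b,b)-\exp[0,a,b].
\]
Since $v_3$ is separable, Lemma~\ref{lem:sep} in the appendix shows that this
holomorphic function is not identically zero. Choose distinct nonzero
$d_1,d_2\in i[-1,1]$ such that its lowest homogeneous part does not vanish at
$(d_1,d_2)$. For $D=\diag(d_1,d_2,0)$, the coefficient is nonzero for all small
$h>0$.

(c) Let $r=4m^4+1$. We index the entries of $D$ by $1$, $2$ and two further
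disjoint sets $J,J'$ of $r$ elements each, and write $\lambda_j=hd_j$. We first
choose distinct $\lambda_j\in i[-h,h]$ such that both matrices
\begin{equation}\label{eq:loewner}
 \bigl(\exp[\lambda_j,\lambda_1,\lambda_l]\bigr)_{j\in J,\,l\in J'},\qquad
 \bigl(\exp[\lambda_j,\lambda_1,\lambda_l,\lambda_2]\bigr)_{j\in J,\,l\in J'}
\end{equation}
are nonsingular. This is the classical rank argument for Loewner matrices. Fix
distinct $\lambda_1,\lambda_2$ and $\lambda_j$, $j\in J$. The entries are
$\psi[\lambda_j,\lambda_l]$, where $\psi(z)$ is $\exp[z,\lambda_1]$ or
$\exp[z,\lambda_1,\lambda_2]$. A nontrivial relation
$\sum_jc_j\psi[\lambda_j,z]=0$ would give
\[
 \psi(z)\sum_j\frac{c_j}{z-\lambda_j}=\sum_j\frac{c_j\psi(\lambda_j)}{z-\lambda_j},
\]
which is impossible because $\psi$ is not rational. Both determinants are thus
nonzero entire functions of $(\lambda_l)_{l\in J'}$, and a generic choice on the
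segment works.

For $j\in J$ and $l\in J'$, take the $4$-cycle $(j,1,l,2)$ and let
$(h\eps)^4\tau_{jl}$ be the coefficient of $\zeta$ in $\tr S$. Expand the
exponentials of the filtered matrices in \eqref{eq:S}. Then $\tau_{jl}$ is a sum
over walks that go once around the cycle. Such a walk is specified by its
starting index and by the stage in which each of its four steps occurs, so there
are at most $4m^4$ terms. Each term is a product of a numerical factor, diagonal
entries of the $e^{a_ihD}$, and filter values at $\lambda_j-\lambda_1$,
$\lambda_1-\lambda_l$, $\lambda_l-\lambda_2$ and $\lambda_2-\lambda_j$. No
factor depends on both $j$ and $l$. Hence the matrix $(\tau_{jl})$ has rank at
most $4m^4<r$, whatever the filters are.

A fixed nonsingular matrix has positive distance from the singular matrices. So
some entry of $(\tau_{jl})$ differs from that of the second matrix in
\eqref{eq:loewner} by at least $c_2$, where $c_2>0$ depends only on $D$ and $h$.
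For this cycle, \eqref{eq:trace} and Cauchy's inequality give a $\zeta$ on the
unit circle with $|\tr S-\tr E|\ge c_2h^4\eps^4$.

For the last assertion take $B=e_je_1^T+e_1e_l^T$. As $j$ and $l$ vary, the same
count shows that the entries $S_{jl}$ form a matrix of rank at most $m^2<r$. The
entries $E_{jl}$ form $(h\eps)^2$ times the first matrix in \eqref{eq:loewner}.
Therefore $|S_{jl}-E_{jl}|\ge c\eps^2$ for some $j$ and $l$.
\end{proof}

Taking $n=\lfloor\eps^{-k}\rfloor$ shows that, in each class, \eqref{eq:def}
cannot hold with $e_L=o(1)$ and $e_G=o(\eps^k)$ as $\eps\to0$ at fixed $h$.
Taking $n=1$ in the last assertion shows that $e_L$ and $e_G$ cannot both be
$o(\eps^2)$.

\section{Conclusions}\label{sec:concl}
The quadratic global error found in \cite{BBS} is optimal for splitting methods
with fixed polynomial filters. With fixed analytic filters, the optimal global
exponent is three, and every consistent method reaches it without additional
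stages. For normal $D$, a bounded number of stages and filters that may depend
on $h$ and $\eps$, the optimal local exponent is two and the supremum of the
global exponents is four. We do not know whether this supremum is attained.

The schemes \eqref{eq:strang} and \eqref{eq:twostage} are explicit and have one
and two stages. Those of Theorem~\ref{thm:four} have many stages, which we have
not tried to minimize. All results are for exact arithmetic, and we have not
compared the methods numerically.

\appendix
\section{A divided difference that is not separable}
The proof below uses K\"ahler differentials and their Lie derivatives, a
technique of Ax \cite{Ax} and Rosenlicht \cite{Ros}. We need two standard facts
about a field extension $L\subset F$ of characteristic zero and its universal
$L$-linear derivation $d:F\to\Omega_{F/L}$. First, $df\ne0$ if $f$ is
transcendental over $L$. Second, every derivation $\partial$ of $F$ with
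$\partial L\subset L$ induces an additive map $\nabla$ on $\Omega_{F/L}$ with
$\nabla(f\,dg)=(\partial f)\,dg+f\,d(\partial g)$.

\begin{lemma}\label{lem:sep}
There is no identity
\[
 \exp[0,a,b]=\sum_{i=1}^rf_i(a)\,g_i(b)\,k_i(a-b)
\]
near $(0,0)$ with $r$ finite and all $f_i,g_i,k_i$ holomorphic near $0$.
\end{lemma}

\begin{proof}
Let $\cH$ be the ring of holomorphic germs in $(a,b)$ at the origin, and let $F$
be its fraction field. The subfields $K_a=\ker\partial_b$ and
$K_b=\ker\partial_a$ consist of the meromorphic germs in $a$ alone and in $b$
alone. Let $L$ be the subfield generated by $a$ and all meromorphic germs in
$a-b$. It is stable under $\partial_a$ and $\partial_b$, which therefore induce
commuting maps $\nabla_a,\nabla_b$ on $\Omega_{F/L}$.

Fixing a generic value of $a-b$ in a polynomial relation shows that $e^a$ is
transcendental over $L$. Since $e^{a-b}\in L$, we have
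\[
 \eta:=e^{-a}d(e^a)=e^{-b}d(e^b)\ne0 .
\]
Let $W_a$ be the $K_a$-span of $dK_a$, and define $W_b$ likewise. Then
$\eta\in W_a\cap W_b$, $\nabla_bW_a=0$ and $\nabla_aW_a\subset W_a$. These
relations, and the following two observations, also hold with $a$ and $b$
exchanged.

\begin{enumerate}
\item[(A)] \emph{Elements of $W_a$ that are independent over $K_a$ are
independent over $F$.} Otherwise take a shortest relation over $F$, with one
coefficient equal to $1$. Applying $\nabla_b$ gives a shorter relation, which
must be trivial. So all coefficients lie in $K_a$, a contradiction.

\item[(B)] \emph{A finite-dimensional $\nabla_b$-stable $F$-subspace of $FW_a$
has a basis in $W_a$.} Take its reduced echelon basis with respect to a
$K_a$-basis of $W_a$. The image of a basis vector under $\nabla_b$ lies in the
subspace and has zero pivot coordinates, so it vanishes. Hence all coordinates
of that vector lie in $K_a$.
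\end{enumerate}

Suppose that the identity holds. From
\[
 \phi:=\exp[0,a,b]=\frac1{ab}+\frac{e^a}{a(a-b)}+\frac{e^b}{b(b-a)}
\]
we get $d\phi=(\phi-\frac1{ab})\eta$. Applying $d$ to the identity gives
\begin{equation}\label{eq:ab}
 \frac{\eta}{ab}=\alpha+\beta,\qquad
 \alpha=\phi\eta-\sum_ig_ik_i\,df_i,\qquad \beta=-\sum_if_ik_i\,dg_i .
\end{equation}
Here $\alpha$ is an $\cH$-linear combination of elements of $W_a$, and $\beta$ is
one of elements of $W_b$. In particular $\alpha\in FW_a\cap FW_b$.

Let $\cM$ be the $F$-span of $\eta$ and all $\nabla_a^i\nabla_b^j\alpha$. It lies
in $FW_a\cap FW_b$ and is stable under $\nabla_a$ and $\nabla_b$. We claim that
it has finite dimension. Since $\alpha\in FW_a$ and $\nabla_bW_a=0$, the elements
$\nabla_b^j\alpha$ lie in a finite-dimensional space. So some
$\nabla_b^{j_0}\alpha$ is a combination of the preceding ones, and the same holds
for some $\nabla_a^{i_0}\alpha$. By differentiating these two relations and
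using induction on $i+j$, we see that $\eta$ and the elements with $i<i_0$,
$j<j_0$ span $\cM$.

By (B), $\cM$ has a basis $\mathbf v$ in $W_a$ and a basis $\mathbf w$ in $W_b$.
Write $\mathbf v=T\mathbf w$ with $T$ invertible over $F$. Then
$\nabla_a\mathbf v=H\mathbf v$ with $H=(\partial_aT)T^{-1}$, and applying
$\nabla_b$ shows that $H$ depends only on $a$. For generic small $b_0$, the
matrix $T_0(a)=T(a,b_0)$ is invertible over $K_a$ and satisfies
$\partial_aT_0=HT_0$. Hence $\partial_a(T_0^{-1}T)=0$, and the basis
$T_0^{-1}\mathbf v=(T_0^{-1}T)\mathbf w$ of $\cM$ lies in $W_a\cap W_b$.

By exchanging one vector, we obtain a basis of $\cM$ in $W_a\cap W_b$ that
contains $\eta$. Let $\alpha_1$ and $\beta_1$ be the $\eta$-coordinates of
$\alpha,\beta\in\cM$ in this basis. Extend the basis to a $K_a$-basis of $W_a$.
By (A) and the form of $\alpha$, the coordinate $\alpha_1$ is an $\cH$-linear
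combination of elements of $K_a$, so $\alpha_1\in\cH[1/a]$. Likewise
$\beta_1\in\cH[1/b]$. Now \eqref{eq:ab} gives $1/(ab)=\alpha_1+\beta_1$. This is
impossible, because the Laurent expansion of the right side has no term
$a^{-1}b^{-1}$.
\end{proof}

\end{document}
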